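# Exact Optimization from Small Integer Rays: Master LPs with Small Integer Columns Reduce to Polynomially Bounded Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column Generation (CG) solves master LPs with $n$ rows and too many columns to list. Many of these LPs have small demands, and one may hope that this makes them easier than their pricing sub-problem. We prove that it does not, when an exact solution is required. Consider a covering or packing master with arbitrary rational costs, whose columns have integer entries of absolute value at most $H$. Suppose an oracle returns exact optimal master and dual solutions for integer demand vectors with entries $O(n^2H)$. Then the master for arbitrary demands, and the pricing sub-problem for arbitrary multipliers, can be solved in deterministic polynomial time. If the oracle returns only the master solution, entries $O(n^8H)$ suffice. In geometric terms, one can optimize over a polytope whose vertices lie on small integer rays by shooting small integer rays from an interior origin, provided each hit point comes with a decomposition into vertices. This decomposition cannot be dropped in general, unless a standard lattice problem (one-dimensional SIS) is easy. As an application, on any graph class closed under vertex deletion and replication, finding an optimal unweighted fractional colouring is polynomially equivalent to the stable set problem with binary-encoded weights.

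## 1 Introduction

Large-scale Linear Programs (LPs) are usually accessed through a sub-problem, whose difficulty can depend sharply on the size of the numbers it receives. We study this dependence for the pair

$$\varphi(\mathbf b)=\max\{\mathbf b^\top\mathbf x:\ \mathbf x\in\mathcal P\},\qquad \mathcal P=\{\mathbf x\in\mathbb R^n:\ \mathbf a^\top\mathbf x\le c_a\ \ \forall [c_a,\mathbf a]\in\overline{\mathcal A}\},\tag{1.1}$$

$$\varphi(\mathbf b)=\min\Big\{\sum c_a\lambda_a:\ \sum\lambda_a\mathbf a=\mathbf b,\ \lambda\ge0\Big\}.\tag{1.2}$$

In CG terms, (1.2) is the *master*, the vectors $\mathbf a$ are its *columns*, and $\mathbf b$ is the *demand*. The finite set $\overline{\mathcal A}$ is not given explicitly. Bounds on variables are included among the constraints, so that a covering master has surplus columns $-\mathbf e_i$ of cost 0. The *pricing* (separation) sub-problem asks for a constraint violated by a given point, if there is one. The *height* of a vector is its $\ell_\infty$ norm, written $\|\cdot\|$.

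The Integer Ray Method (IRM) of Porumbel [12] is built on the observation that small integer inputs can make a hard sub-problem tractable. It replaces pricing by the *intersection sub-problem*: advance from the origin along an integer ray until a constraint is hit. The IRM converges finitely. It was applied, with demands of at most a few hundred, to models whose pricing appears prohibitively hard.

This raises a basic question: can a master with small demands be solved exactly in polynomial time when its pricing cannot? The equivalence of optimization and separation [9] does not settle this, because it calls the master on exponentially large demands. We give the following answers, under assumptions (A1)–(A2) of Section 2. These hold for covering and packing masters with integer columns of height at most $H$.

**Small demands are as hard as arbitrary demands (Theorem 1).** Exact master and dual solutions for integer demands of height at most $52n^2H$ suffice to solve (1.1), (1.2) and the pricing sub-problem in polynomial time, on all rational inputs. Exact master solutions alone suffice at height $O(n^8H)$. Neither bound depends on the costs, on the number of columns, or on subdeterminants.

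**Dual solutions alone do not suffice (Theorem 2).** If the oracle returns only an optimal vertex of $\mathcal P$, the same conclusion at any polynomial height would solve the one-dimensional Short Integer Solution (SIS) problem.

Both are statements about ray projection. If $\mathcal P$ is bounded and all $c_a>0$, solving (1.2) for a demand $\mathbf r$ amounts to shooting the ray $\mathbf r$ in the polytope $\operatorname{conv}\{\mathbf a/c_a\}$. The step length is $1/\varphi(\mathbf r)$, the dual solution is a first-hit constraint, and the master solution decomposes the hit point.

The difficulty is that an important column may improve the objective by an exponentially small amount, and only for demands that no small vector approximates well enough. Our algorithm proceeds as follows:

1. It keeps a basis of known columns, sorted by reduced cost.
2. It builds small demands in the lattice generated by this basis. One coordinate is fixed at a time, starting with the most expensive, and each coordinate uses its own scaling of $\mathbf b$.
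3. It inspects the master solutions for these demands. They reveal a violated column, reveal a much cheaper basis, or certify a bound on $\varphi(\mathbf b)$.

### 1.1 Context and Related Ideas

#### 1.1.1 Reducing the Numbers in Large-Scale LPs

Frank and Tardos [6] replace an objective vector by an equivalent one with polynomially many *digits*. Its height remains exponential. We obtain polynomial *height*, at the price of polynomially many adaptive calls.

Tardos's algorithm [13] and iterative refinement [7] also solve sequences of LPs with rounded data. They modify the LP between calls, by fixing constraints or shifting bounds, and the rounding in [13] depends on the largest subdeterminant. Our oracle always works on the same columns and costs. Only the demand changes.

For submodular function minimization, Dadush, Végh and Zambelli [4] turn approximate algorithms into exact, strongly polynomial ones. For general LPs, their exact oracle algorithms [5] are allowed to query arbitrary points, and so is Jiang's algorithm for rational minimizers [10]. We are not aware of an earlier reduction of general implicit LPs to demands of polynomial height.

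We borrow three ideas. Fixing lattice coordinates one at a time is modelled on Babai's nearest plane algorithm [1], although we use no lattice basis reduction. The outer loop follows the round-or-cut use of the ellipsoid method [3]. Appendix A adapts the method of Yudin and Nemirovskii for obtaining cuts from function values ([14], [9, §4.3]).

#### 1.1.2 Column Generation (CG)

The link between fractional colouring and weighted stable sets goes back to [8], where demands are unrestricted. With polynomially bounded demands, weak forms of this equivalence give an inverse-polynomial error. That yields exact answers for small integer profits, but not for binary-encoded ones.

The distinction is real. Fractional bin packing admits a fully polynomial approximation scheme [11], while its pricing is the NP-hard knapsack problem. This is why we require exact oracle answers.

### 1.2 Paper Organization

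Section 2 presents the algorithm and proves Theorem 1. Section 3 derives consequences for ray projection and for set-covering models. Section 4 proves Theorem 2, and Section 5 concludes. Appendix A treats oracles that return no dual solution.

## 2 The Lattice Descent Method

We make two assumptions throughout.

**(A1)** All columns are non-zero integer vectors of height at most $H$, and each pair $[c_a,\mathbf a]$ has encoding length at most $L$. The numbers $n$, $H$ and $L\ge\log_2H$ are known.

**(A2)** $\mathcal P\neq\emptyset$, and the demands for which (1.2) is feasible form the cone $C=\{\mathbf r: r_i\ge0\ \forall i\in I\}$, for a known set $I\subseteq[1..n]$.

The case $I=\emptyset$ means that $\mathcal P$ is bounded, as in set-covering. Packing masters with slack columns have $I=[1..n]$.

**Definition 1.** *A* master oracle of height $N$ *takes $\mathbf r\in C\cap\mathbb Z^n$ with $\|\mathbf r\|\le N$. It returns an optimal solution of (1.2) for the demand $\mathbf r$, as a list of columns with their costs and positive weights. It is* primal-dual *if it also returns an optimal solution of (1.1).*

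Ties may be broken arbitrarily. As usual, answers have encoding length bounded by a known polynomial in $n$ and $L$, which holds for basic solutions. We set

$$T=\begin{cases}2&\text{for a primal-dual oracle,}\\ 2^{17}n^6&\text{otherwise,}\end{cases}\qquad N=26Tn^2H,\qquad Q=\{\mathbf r\in C:\ \|\mathbf r\|\le25Tn^2H\}.$$

We use the ellipsoid method in the following form.

**Fact 1** (from [9, Theorem 6.4.1]). *Consider a family of linear inequalities with a known bound on their encoding lengths. Suppose a routine, given a rational point, either returns a member of the family violated by this point or says "stop". In polynomial time, with polynomially many calls, one obtains either a "stop" or a list of returned inequalities with no common solution.*

To see this, run the non-emptiness algorithm of [9] on the whole family. If it outputs a feasible point, the routine must stop there. If it reports emptiness, the same run is valid for the returned inequalities alone, so these are infeasible.

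### 2.1 Main Building Blocks and Pseudocode

The central routine receives:

- a rational trial point $\hat{\mathbf x}$, not necessarily in $\mathcal P$, with *reduced costs* $s_a=c_a-\mathbf a^\top\hat{\mathbf x}$;
- a feasible master solution $\lambda$ for a demand $\mathbf b\ne\mathbf 0$, and a rational $\gamma>0$ with $\sum\lambda_as_a\le\gamma$;
- $n$ linearly independent columns $\mathbf u_1,\dots,\mathbf u_n$.

For $\mathbf r\in C$, define

$$\psi(\mathbf r)=\varphi(\mathbf r)-\mathbf r^\top\hat{\mathbf x}=\min\Big\{\sum\mu_as_a:\ \sum\mu_a\mathbf a=\mathbf r,\ \mu\ge0\Big\}.$$

This function is subadditive and positively homogeneous, and it may be negative. The routine must either find a column with $s_a<0$ or certify that $\psi(\mathbf b)\ge-\gamma/2$.

**Levels.** Put $\delta=\gamma/\sum\lambda_a$ and $g_i=\max(s_{u_i},\delta)$. Sort the basis so that $g_1\le\dots\le g_n$. Define

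$$G_k=g_1+\dots+g_k,\qquad V_k=\operatorname{span}(\mathbf u_1,\dots,\mathbf u_k),\qquad \Lambda=\mathbb Z\mathbf u_1+\dots+\mathbb Z\mathbf u_n\subseteq\mathbb Z^n .$$

The *level* $\ell(\mathbf a)$ of a column is the least $k$ with $\mathbf a\in V_k$. The column is *regular* if $s_a\ge0$ and $\max(s_a,\delta)\ge g_{\ell(\mathbf a)}/2$.

**Inspecting a column.** If $s_a<0$, the routine returns $\mathbf a$. If $s_a\ge0$ but $\mathbf a$ is not regular, it replaces $\mathbf u_{\ell(\mathbf a)}$ by $\mathbf a$, sorts again and restarts. The new vectors still form a basis. Each restart at least halves $\prod g_i$, and this product is never below $\delta^n$. Hence there are only polynomially many restarts.

**Scales.** Suppose the columns of $\lambda$ have passed inspection. One of them has $s_a\le\delta$, and therefore $g_{\ell(\mathbf a)}\le2\delta$. So $k_0=\max\{k:g_k\le2\delta\}$ is well defined, and

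$$s_a\ge g_{\ell(\mathbf a)}/2\quad\text{for every regular column with }\ell(\mathbf a)>k_0.\tag{2.1}$$

We set

$$\varepsilon_k=2TG_k,\qquad \tau_k=\frac{2n\,\varepsilon_k}{\gamma},\qquad t_k=\frac{\tau_k}{\tau_{k+1}}=\frac{\varepsilon_k}{\varepsilon_{k+1}}\ \ (k<n),\qquad t_n=0.$$

**Algorithm 1** Lattice descent

1. Inspect the basis columns and the columns of $\lambda$.
2. $F_n\leftarrow\mathbb R^n$, $\ \mathbf p_{n+1}\leftarrow\mathbf 0$
3. **for** $k=n,n-1,\dots,k_0$
4. $\quad\mathbf r_k\leftarrow$ `nextRay`$(F_k)$ ▷ Section 2.2
5. $\quad\mu\leftarrow$ the oracle's master solution for $\mathbf r_k$; inspect its columns
6. $\quad\mathbf z_k\leftarrow\sum_{\ell(\mathbf a)>k}\mu_a\mathbf a$ ▷ discard the cheap levels
7. $\quad\mathbf p_k\leftarrow(1-t_k)\mathbf z_k+t_k\mathbf p_{k+1}+\sum_{i\le k}\nu_i\mathbf u_i$, with $\nu_i\in[0,1)$ chosen so that $\mathbf p_k+\tau_k\mathbf b\in\Lambda$
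8. $\quad F_{k-1}\leftarrow\mathbf p_k+\tau_k\mathbf b+V_{k-1}$
9. **end for**
10. **return** "certified"

Each $F_k$ is a translate of $V_k$ through a point of $\Lambda$, and $\mathbf r_k,\mathbf z_k\in F_k$. Line 7 is clearly possible for $k=n$. For $k<n$, observe that

$$(1-t_k)\mathbf z_k+t_k\mathbf p_{k+1}+\tau_k\mathbf b=(1-t_k)\mathbf z_k+t_k(\mathbf p_{k+1}+\tau_{k+1}\mathbf b)\in F_k .$$

The last $n-k$ basis coordinates of this point are already integers, and the $\nu_i$ round up the other $k$. This also shows that $F_{k-1}\subseteq F_k$.

**Rationale.** Rounding a multiple $\tau\mathbf b$ to the lattice costs up to $G_n$. This is negligible compared with $\tau\gamma$ only for a $\tau$ that may be exponentially large. The descent instead uses the multiple $\tau_k$ only to fix coordinate $k$, and discards the large amounts of cheaper columns. The point $\mathbf p_k$ absorbs the earlier roundings. It remains almost as cheap as the best point of $F_k\cap Q$, which will imply that adding $\tau_k\mathbf b$ to it cannot save much.

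### 2.2 Generating the Next Integer Ray

**Proposition 1.** *Let $F$ be a translate of $V_k$ that meets both $\Lambda$ and $Q$, and let $m=\min_{F\cap Q}\psi$. With an oracle of height $N$, one can find in polynomial time a point $\mathbf r\in F\cap\Lambda\cap C$ with $\|\mathbf r\|\le N$ and $\psi(\mathbf r)\le m+TG_k$.*

*Proof.* We treat the primal-dual case $T=2$ here, and the other case in Appendix A.

Fix a threshold $\theta$. Apply Fact 1 to the inequalities describing $F\cap Q$, together with the inequalities $(\mathbf x-\hat{\mathbf x})^\top\xi\le\theta$ in the variable $\xi$, for all possible oracle answers $\mathbf x$.

At a point $\xi\notin F\cap Q$, return a violated inequality of $F\cap Q$. At $\xi\in F\cap Q$, round up the first $k$ basis coordinates. This gives $\mathbf r\in F\cap\Lambda\cap C$ of height at most $25Tn^2H+nH\le N$. Let $\mathbf x$ be the dual solution for $\mathbf r$. Since $(\mathbf x-\hat{\mathbf x})^\top\mathbf u_i\le s_{u_i}\le g_i$, we have

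$$\psi(\mathbf r)=(\mathbf x-\hat{\mathbf x})^\top\mathbf r\le(\mathbf x-\hat{\mathbf x})^\top\xi+G_k .$$

If $(\mathbf x-\hat{\mathbf x})^\top\xi>\theta$, return the inequality of $\mathbf x$. Otherwise stop, with $\psi(\mathbf r)\le\theta+G_k$.

An infeasible list proves $m>\theta$, because $\psi(\xi)\ge(\mathbf x-\hat{\mathbf x})^\top\xi$ for all $\mathbf x\in\mathcal P$. Bisection therefore finds thresholds $\theta^-<m$ and $\theta^+\le\theta^-+G_k$, and a point $\mathbf r$ with $\psi(\mathbf r)\le\theta^++G_k\le m+2G_k$. □

### 2.3 Analysis of the Descent

Consider a run of Algorithm 1 in which all inspected columns are regular. Nothing is assumed about the other columns. Write

$$m_k=\min_{F_k\cap Q}\psi,\qquad U_k=\psi(\mathbf p_k)+\tau_k\gamma .$$

The *weight* of a non-negative combination of columns is the sum of its coefficients. A combination of weight at most $25Tn^2$ lies in $Q$. The key point is (b) below: the weights do not grow from round to round.

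**Proposition 2.** *For $k=n,\dots,k_0$:*

*(a) $F_k$ meets $Q$, and $m_{k+1}\le m_k\le U_{k+1}$ if $k<n$;*

*(b) the combination defining $\mathbf z_k$ has weight at most $16Tn^2$, and $\mathbf p_k$ is a non-negative combination of columns of weight at most $17Tn^2$;*

*(c) $\psi(\mathbf p_k)\le m_k+(n-k+1)\varepsilon_k$, and $U_k\le U_{k+1}+\varepsilon_k$ if $k<n$.*

*Proof.* We use downward induction on $k$.

**(a)** The case $k=n$ is trivial. For $k<n$, consider

$$\mathbf q=\mathbf p_{k+1}+\tau_{k+1}\sum_{\ell(\mathbf a)>k}\lambda_a\mathbf a\ \in F_k .$$

By (2.1), each column in the sum has $s_a\ge g_{k+1}/2$. All columns of $\lambda$ have $s_a\ge0$, so the second term has weight at most

$$\tau_{k+1}\frac{2\gamma}{g_{k+1}}=8nT\,\frac{G_{k+1}}{g_{k+1}}\le8Tn^2 .$$

With (b) for $k+1$, this gives $\mathbf q\in Q$. Hence $m_k\le\psi(\mathbf q)\le\psi(\mathbf p_{k+1})+\tau_{k+1}\gamma=U_{k+1}$. The inequality $m_{k+1}\le m_k$ follows from $F_k\subseteq F_{k+1}$.

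Proposition 1 now applies in Line 4, and gives

$$\sum\mu_as_a=\psi(\mathbf r_k)\le m_k+TG_k.\tag{2.2}$$

**(b)** We have $\mathbf z_n=\mathbf 0$, so let $k<n$. For $j>k$, statement (c) gives $U_j\le m_j+3n\varepsilon_j$. Combining (2.2), (a) and (c) for the earlier rounds, we obtain

$$\sum\mu_as_a\le U_{k+1}+\varepsilon_k\le U_j+\sum_{i=k}^{j-1}\varepsilon_i\le m_j+4n\varepsilon_j=m_j+8nTG_j.\tag{2.3}$$

Let $w_i$ be the total weight of $\mu$ on level $i$, and put $B_j=\sum_{k<i\le j}w_ig_i$. We prove by a second downward induction, on $j$, that

$$\sum_{i>j}w_i\le16Tn^2\quad(k\le j\le n),\qquad\qquad B_j\le16nTG_j\quad(k<j\le n).\tag{2.4}$$

The first bound is trivial for $j=n$. For $j<n$, it follows from the second bound for all indices above $j$. Indeed, summing by parts with the convention $1/g_{n+1}=0$,

$$\sum_{i>j}w_i=\sum_{i>j}\frac{B_i-B_{i-1}}{g_i}\le\sum_{i>j}B_i\Big(\frac1{g_i}-\frac1{g_{i+1}}\Big)\le16nT\sum_{i=1}^nG_i\Big(\frac1{g_i}-\frac1{g_{i+1}}\Big)=16Tn^2 .$$

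Next, for $j>k$, the first bound at $j$ implies the second bound at $j$. The point $\sum_{\ell(\mathbf a)>j}\mu_a\mathbf a$ differs from $\mathbf r_k\in F_j$ by an element of $V_j$, so it lies in $F_j$. By the first bound it also lies in $Q$. Therefore $\sum_{\ell(\mathbf a)>j}\mu_as_a\ge m_j$. Subtracting this from (2.3), and using (2.1) and $s_a\ge0$, we get

$$\frac{B_j}2\le\sum_{\ell(\mathbf a)\le j}\mu_as_a\le8nTG_j .$$

This proves (2.4), and the case $j=k$ is the bound on $\mathbf z_k$. Each execution of Line 7 takes a convex combination and then adds weight at most $n$. So $\mathbf p_k$ has weight at most $16Tn^2+n^2\le17Tn^2$.

**(c)** The columns discarded in Line 6 have $s_a\ge0$, so (2.2) gives $\psi(\mathbf z_k)\le m_k+TG_k$. The rounding in Line 7 costs at most $G_k$. For $k=n$, this gives $\psi(\mathbf p_n)\le m_n+\varepsilon_n$. For $k<n$, it gives

$$\psi(\mathbf p_k)\le(1-t_k)m_k+t_k\psi(\mathbf p_{k+1})+\varepsilon_k.\tag{2.5}$$

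By induction and (a), $\psi(\mathbf p_{k+1})\le m_k+(n-k)\varepsilon_{k+1}$. Since $t_k\varepsilon_{k+1}=\varepsilon_k$, the first claim follows. Adding $\tau_k\gamma=t_k\tau_{k+1}\gamma$ to (2.5) gives

$$U_k\le(1-t_k)m_k+t_kU_{k+1}+\varepsilon_k\le U_{k+1}+\varepsilon_k .\qquad\square$$

**Proposition 3.** *Algorithm 1 runs in polynomial time with an oracle of height $N$. It either returns a column violated by $\hat{\mathbf x}$ or returns "certified". In the second case,*

$$\varphi(\mathbf b)\ge\mathbf b^\top\hat{\mathbf x}-\gamma/2 .$$

*Proof.* The proof of Proposition 2(a) for round $k$ uses only the inspections that precede this round. So Proposition 1 applies at every call of `nextRay`, even in runs that are later restarted. There are polynomially many restarts, each run has at most $n$ rounds, and each round adds polynomially many digits to the numbers involved.

Suppose the output is "certified", and let $k=k_0$. The combination $\tau_k\mathbf b=\sum\tau_k\lambda_a\mathbf a$ has weight $\tau_k\gamma/\delta=4nTG_k/\delta$. This is at most $8Tn^2$, because $g_k\le2\delta$. By Proposition 2(b), $\mathbf p_k+\tau_k\mathbf b\in F_k\cap Q$. Subadditivity and Proposition 2(c) now give

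$$m_k\le\psi(\mathbf p_k+\tau_k\mathbf b)\le\psi(\mathbf p_k)+\tau_k\psi(\mathbf b)\le m_k+n\varepsilon_k+\tau_k\psi(\mathbf b).$$

Thus $\psi(\mathbf b)\ge-n\varepsilon_k/\tau_k=-\gamma/2$. □

### 2.4 Convergence of the Global Process

**Theorem 1.** *Assume (A1)–(A2). Suppose we are given a primal-dual master oracle of height $52n^2H$, or a master oracle of height $26\cdot2^{17}n^8H$. Then the following problems can be solved exactly and deterministically, in oracle time polynomial in $n$, $L$ and the encoding length of their input:*

*(i) the master (1.2), for any rational $\mathbf b\in C$;*

*(ii) the optimization problem (1.1), for any rational $\mathbf b$;*

*(iii) the pricing sub-problem, for any rational point.*

*Proof.* **(i)** We may assume $\mathbf b\ne\mathbf 0$. Query $\mathbf e_i$ for all $i$, and $-\mathbf e_i$ for $i\notin I$. The set $\mathcal A$ of returned columns generates $C$. In particular it contains a basis, and the master restricted to $\mathcal A$ is feasible. Throughout, $\lambda$ is an optimal basic solution of this restricted master, and $ub$ is its value.

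By Cramer's rule, there is a computable, polynomially bounded $\beta$ such that the value of every basic solution of (1.2) has absolute value and denominator at most $2^\beta$. Start with $lb=-2^\beta$, so that $lb\le\varphi(\mathbf b)\le ub$.

In one iteration, set $\theta=(lb+ub)/2$ and $\gamma=ub-\theta$. Apply Fact 1 to the constraints of $\mathcal P$ together with $\mathbf b^\top\mathbf x\ge\theta$. At a trial point $\hat{\mathbf x}$ with $\mathbf b^\top\hat{\mathbf x}<\theta$, return this last inequality. Otherwise $\sum\lambda_as_a=ub-\mathbf b^\top\hat{\mathbf x}\le\gamma$, and we run Algorithm 1. We return its violated column, or stop if it says "certified". There are two outcomes.

- After a stop, Proposition 3 gives $\varphi(\mathbf b)\ge\theta-\gamma/2=lb+(ub-lb)/4$. We raise $lb$ to this value.
- After an infeasible list, we add its columns to $\mathcal A$. By LP duality, the new restricted master has value $ub<\theta$.

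In both cases $ub-lb$ is multiplied by at most $3/4$. After $O(\beta)$ iterations, $ub-lb<2^{-2\beta}$. Since $ub$ and $\varphi(\mathbf b)$ are both values of basic solutions, they are then equal.

**(ii)** If $\mathbf b\notin C$, then $b_i<0$ for some $i\in I$, and $-\mathbf e_i$ is an unbounded improving direction. Otherwise, put $\mathbf b'=\mathbf b+\sum_i\epsilon^i\mathbf e_i$. The polyhedron $\mathcal P$ is pointed, since the columns span $\mathbb R^n$. For a sufficiently small $\epsilon>0$ of polynomial encoding length, one vertex $\mathbf x^*$ is simultaneously optimal for $\mathbf b$, for $\mathbf b'$ and for every $\mathbf b'+\epsilon^{n+1}\mathbf e_i$. It is the lexicographically largest optimal vertex for $\mathbf b$. Part (i) then computes

$$x_i^*=\epsilon^{-(n+1)}\big(\varphi(\mathbf b'+\epsilon^{n+1}\mathbf e_i)-\varphi(\mathbf b')\big).$$

**(iii)** For a polyhedron of known facet complexity, exact optimization yields exact separation in oracle-polynomial time [9, Theorem 6.4.9]. If $\hat{\mathbf x}\notin\mathcal P$, we thus obtain $\mathbf h$ with $\mathbf h^\top\hat{\mathbf x}>\varphi(\mathbf h)$. Solve the master for the demand $\mathbf h$ by (i). Its total reduced cost is $\varphi(\mathbf h)-\mathbf h^\top\hat{\mathbf x}<0$, so one of its columns is violated by $\hat{\mathbf x}$. □

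Conversely, polynomial-time pricing gives a polynomial-time primal-dual master oracle [9]. For polynomially bounded $H$, pricing is therefore *equivalent* to solving the master with demands written in unary.

## 3 Consequences for Ray Projection and Set-Covering Models

### 3.1 Primal Polytopes

The conclusion of [12] proposes applying integer rays to primal polytopes. The next result provides a polynomial-time guarantee in that setting.

**Corollary 1.** *Let $K\subset\mathbb R^n$ be a polytope with the origin in its interior. Assume its vertices have encoding length at most $L$ and are positive multiples of integer vectors of height at most $H$, with $H$ and $L$ known. Suppose a routine computes $t^*=\max\{t:t\mathbf r\in K\}$ and writes $t^*\mathbf r$ as a convex combination of vertices. Then linear optimization over $K$ takes oracle-polynomial time, using only integer rays of height $O(n^8H)$. If the routine also returns a first-hit constraint, height $52n^2H$ suffices.*

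*Proof.* Write each vertex as $\mathbf a/c_a$, where $\mathbf a$ is a primitive integer vector and $c_a>0$. Then $\mathcal P$ is the polar of $K$, so it is bounded, and $\varphi(\mathbf r)=1/t^*$. A decomposition $t^*\mathbf r=\sum\mu_a\,\mathbf a/c_a$ gives the optimal master solution $\lambda_a=\mu_a/(t^*c_a)$. A first-hit constraint $\mathbf x^\top\xi\le1$ gives an optimal $\mathbf x$.

For $\theta>0$, pricing at $\mathbf w/\theta$ finds a vertex $\mathbf v$ with $\mathbf w^\top\mathbf v>\theta$ if there is one. Bisection on $\theta$ finds an optimal vertex. □

This covers every full-dimensional 0/1 polytope for which $n+1$ affinely independent vertices are known. Take their barycentre as the origin and $H=n+1$. No condition on the facets is needed.

### 3.2 Cutting-Stock and Arc-Routing

The `Elastic Cutting-Stock` and `Capacitated Arc-Routing` models of [12] have the form (1.1), with a bounded $\mathcal P$ containing the origin. Here $H$ is the largest number of copies of one item in a pattern, or of services of one edge in a route. Theorem 1 directly gives the following.

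**Corollary 2.** *Consider any family of such models with rational data and polynomially bounded $H$ and $L$, in which the columns do not depend on the demands. Suppose that, for each model and every integer demand vector, an optimal master solution can be found in time polynomial in the model size and the total demand. Then pricing for arbitrary rational multipliers is polynomial on the same family.*

Negative entries in a query are handled by replacing them with zero and adding surplus columns. For `Arc-Routing`, we use the formulation with $\mathbf x\ge\mathbf 0$.

Thus, if pricing is NP-hard on such a family, even only in the weak sense, no method solves its small-demand masters exactly in polynomial time unless P = NP. This concerns the exact optimum. It does not cover the weaker stopping rule used in the experiments of [12], which only requires the rounded bounds to agree.

### 3.3 Fractional Colouring

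*Replicating* a vertex means adding an adjacent copy with the same neighbours.

**Corollary 3.** *Let $\mathcal G$ be a graph class closed under vertex deletion and replication. An optimal fractional colouring of the unweighted graphs in $\mathcal G$ can be found in polynomial time if and only if a maximum-weight stable set, for binary-encoded weights, can be found in polynomial time on $\mathcal G$.*

*Proof.* The "if" direction is classical [8]. For the converse, take as columns the non-empty stable sets of $G$, with cost 1, and the surplus columns. Then $H=1$.

Given a query $\mathbf r$, replace each vertex $i$ by a clique of $\max(r_i,0)$ copies. The resulting graph is in $\mathcal G$ and has polynomial size. A stable set meets each clique at most once, so a fractional colouring projects to a cover of $\mathbf r$ of the same cost. Conversely, a cover of $\mathbf r$ lifts to a fractional colouring of no larger cost, by spreading each stable set uniformly over the choices of copies. This implements a master oracle.

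By Theorem 1, we can price at $\mathbf w/\theta$ for any $\mathbf w\ge\mathbf 0$ and $\theta>0$. Bisection on $\theta$ finishes the proof. □

## 4 Why the Master Solution Is Needed

A *dual-only oracle* returns just an optimal vertex of $\mathcal P$. For the polar polytope $K$, this is the intersection sub-problem as defined in [12]: it gives the step length and a first-hit facet, with no decomposition.

The *one-dimensional SIS problem with bound $B$* is the following. Given a modulus $q$ and a uniformly random $\mathbf w'\in\{0,\dots,q-1\}^n$, find a non-zero $\mathbf z\in\mathbb Z^n$ with $\|\mathbf z\|\le B$ such that $\mathbf w'^\top\mathbf z$ is within $B$ of a multiple of $q$. For polynomial $B$ and suitable $q\le2^{n/2}$, this is at least as hard as approximating worst-case lattice problems within polynomial factors [2].

**Theorem 2.** *Consider the bounded $\mathcal P$ that satisfy (A1) and have the origin in their interior. Suppose a deterministic polynomial-time algorithm computes $\varphi(\mathbf b)$, or decides membership in $\mathcal P$, for all of them, using a dual-only oracle of height polynomial in $n$, $H$ and $L$. Then, for some polynomial $B(n)$, one-dimensional SIS with bound $B(n)$ can be solved in polynomial time for every $q\le2^{n/2}$, with probability at least $1-16n2^{-n/2}$.*

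*Proof.* We may assume $q\ge7$, since otherwise $\mathbf z=q\mathbf e_1$ is a solution. We work in $\mathbb R^{n+1}$, write vectors as $\mathbf r=(r_0,\mathbf r')$, and put $\mathbf w=(q,\mathbf w')$.

**Two hidden polytopes.** Fix $j\in\{1,7\}$, an index $i\in[1..n]$ and a sign. Consider the $2^{n-2}$ vectors $\mathbf a'=\pm2n\,\mathbf e_i+\zeta$, where $\zeta\in\{0,1\}^n$, $\zeta_i=0$ and $\zeta_{i+1}=1$ (indices modulo $n$). Any two of them have a $2\times2$ minor equal to $\pm1$. Hence the residues $\mathbf w'^\top\mathbf a'\bmod q$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none equals $j\bmod q$ is at most $q/2^{n-2}$.

With probability at least $1-16n2^{-n/2}$, a suitable $\mathbf a'$ therefore exists for all $4n$ choices. Extend it to an integer vector $\mathbf a=(a_0,\mathbf a')$ with $\mathbf w^\top\mathbf a=j$. Its height is at most $H=3n+3$. Let $\mathcal A_j$ be the set of the $2n$ vectors obtained for $j$, and define

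$$\mathcal P_j=\{\mathbf x:\ |x_0|\le q,\ \ |\mathbf a^\top\mathbf x|\le j\ \ \forall\mathbf a\in\mathcal A_j\}.$$

For every $\mathbf y\in\mathbb R^n$, we have $\max_{\mathbf a\in\mathcal A_j}\mathbf y^\top\mathbf a'\ge n\|\mathbf y\|$. So the convex hull of these $\mathbf a'$ contains the $\ell_1$ ball of radius $n$. In particular, $\mathcal P_j$ is bounded. It has the origin in its interior and $\pm\mathbf w$ as vertices. Moreover, every $\mathbf r$ can be written as

$$\mathbf r=\sum_{\mathbf a\in\mathcal A_j}\lambda_a\mathbf a+\mu\,\mathbf e_0,\qquad\lambda\ge0,\qquad\sum\lambda_a\le\frac{\|\mathbf r'\|_1}{n}\le\|\mathbf r\|,\qquad\mu q=\mathbf w^\top\mathbf r-j\sum\lambda_a.\tag{4.1}$$

**Simulating the oracle.** If $\mathbf w^\top\mathbf r\ge7\|\mathbf r\|$, then $\mu\ge0$ in (4.1). Thus $\mathbf r$ is a non-negative combination of the normals of constraints tight at $\mathbf w$, and $\mathbf w$ is optimal in both polytopes. Symmetrically, $-\mathbf w$ is optimal in both if $\mathbf w^\top\mathbf r\le-7\|\mathbf r\|$. We can answer all these queries without knowing $\mathcal A_1$ or $\mathcal A_7$.

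Any other query satisfies $|\mathbf w^\top\mathbf r|<7\|\mathbf r\|$. Since $q\ge7$, this forces $\mathbf r'\ne\mathbf 0$. Both polytopes admit common bounds $H$ and $L$ that are polynomial in $n$, so $\|\mathbf r\|$ is polynomial in $n$. Then $\mathbf z=\mathbf r'$ solves the SIS instance.

**Such a query must occur.** Otherwise the algorithm gives the same output on both polytopes. But the point $\mathbf x=\frac7{2n}\mathbf e_1$ lies in $\mathcal P_7\setminus\mathcal P_1$, so the membership answers differ. For optimization, take $\mathbf b=(-w_1',q,0,\dots,0)$, which satisfies $\mathbf w^\top\mathbf b=0$. Its optimum over $\mathcal P_7$ is at least $\mathbf b^\top\mathbf x=7q/(2n)$. By (4.1), its optimum over $\mathcal P_1$ is at most $\sum\lambda_a+q|\mu|\le2q/n$. □

## 5 Conclusions

For covering and packing masters with small integer columns, exact solutions for polynomially bounded demands are enough to solve the whole LP and its pricing in polynomial time. In ray terms, small integer rays suffice for polytopes whose vertices lie on small integer rays, provided the hit points are decomposed. The two certificates play different roles: the decomposition alone is enough, whereas the first-hit constraint alone is not, under the SIS assumption.

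The reduction uses the ellipsoid method and is weakly polynomial. We make no claim about its practical speed. Two questions remain open. The polytopes of Theorem 2 are not polars of 0/1 polytopes, so the decomposition might be unnecessary in the 0/1 case. We also do not know the least height for which Theorem 1 holds.

## A Generating the Next Ray without Dual Solutions

We prove Proposition 1 for $T=2^{17}n^6$, using only the values of $\psi$ at lattice points.

Identify $F$ with $\mathbb R^k$ through the first $k$ basis coordinates, so that $F\cap\Lambda$ becomes $\mathbb Z^k$. Let $\Omega$ be the explicitly known polytope of points of $F\cap C$ with height at most $N$. If $\xi^*$ minimizes $\psi$ on $F\cap Q$, the cube $D=\xi^*+[0,T]^k$ lies in $\Omega$, and $\psi\le m+TG_k$ on $D$.

Call a point *good* if its value is at most $m+TG_k$. The routine returns the best lattice point that it evaluates, so it suffices to show that it evaluates a good one.

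**The ellipsoid.** We maintain an ellipsoid $E$, initially a ball containing $\Omega$. Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the inner product and norm for which $E$ is the unit ball, with positions measured from its centre.

We use the shallow-cut ellipsoid method [9, §3.3]. Given a cut $\langle\mathbf v,\xi\rangle\le\frac1{2k}$ with $|\mathbf v|=1$, it computes an ellipsoid that contains the remaining part of $E$ and has at most $1-1/\mathrm{poly}(k)$ times its volume. Polynomially many such steps need only polynomial precision.

We halt as soon as a standard basis vector of $\mathbb Z^k$ has $|\mathbf e_i|>2/T$. Until then, $E$ contains the points $\pm\frac T2\mathbf e_i$ and has volume at least 1. So we halt after polynomially many steps, and at that moment $D\not\subseteq E$. It remains to construct, at each step, a cut that preserves $D\subseteq E$ unless a good point is evaluated.

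Set

$$\rho=\frac1{4k},\qquad\rho_0=\frac{\rho}{2\sqrt k},\qquad\sigma=\frac1{32k^{3/2}},\qquad\eta=\frac{2k}T\le\frac{\rho_0\sigma^2}8 .$$

Before halting, rounding to $\mathbb Z^k$ moves a point by at most $k/T$. Allowing for finite precision, we can therefore *probe* a prescribed point, meaning that we evaluate a lattice point within distance $\eta$ of it.

If the ball of radius $\frac1{2k}$ is not contained in $\Omega$, an inequality of $\Omega$ provides the cut. Otherwise we proceed as follows. All probes will lie in this ball, so they are legal queries.

**Local search.** Probe the points $\pm\rho\mathbf f_i$ for an orthonormal basis $\mathbf f_1,\dots,\mathbf f_k$. Let $\mathbf y$ be the probe with the *largest* value. The convex hull of the probes contains the ball of radius $\rho/\sqrt k-\eta\ge\rho_0$. By convexity, any point with a larger value has norm above $\rho_0$. Also $\rho_0\le|\mathbf y|\le\rho+\eta$.

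Now let $\mathbf v=\mathbf y/|\mathbf y|$, and complete it to an orthonormal basis $\mathbf v,\mathbf f_2,\dots,\mathbf f_k$. Probe the points

$$\mathbf y-\sigma|\mathbf y|(\sigma\mathbf v+\mathbf f),\qquad\mathbf f\in\{\mathbf 0,\pm\mathbf f_2,\dots,\pm\mathbf f_k\}.$$

Each probe has norm at most $|\mathbf y|\sqrt{1-\sigma^2+\sigma^4}+\eta\le(1-\sigma^2/8)|\mathbf y|$. If one has a larger value than $\mathbf y$, make it the new $\mathbf y$ and repeat. Since $|\mathbf y|\ge\rho_0$ throughout, the search ends after $O(\sigma^{-2}\log 2k)$ moves.

**The cut.** An optimal solution of (1.1) for the final $\mathbf y$ defines a subgradient $\mathbf h$ of $\psi$ on $F$ at $\mathbf y$. We use it only in the analysis. If $\mathbf y$ is not good, then $\langle\mathbf h,\xi-\mathbf y\rangle<0$ for all $\xi\in D$. So $\mathbf h\ne\mathbf 0$, and we scale it to $|\mathbf h|=1$.

Each of the last probes $\mathbf y'$ has value at most $\psi(\mathbf y)$, so $\langle\mathbf h,\mathbf y'-\mathbf y\rangle\le0$. This gives

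$$\langle\mathbf h,\sigma\mathbf v+\mathbf f\rangle\ge-\frac{\eta}{\sigma|\mathbf y|}\ge-\frac\sigma8 .$$

Taking $\mathbf f=\mathbf 0$ gives $\langle\mathbf h,\mathbf v\rangle\ge-1/8$. The other choices give $|\langle\mathbf h,\mathbf f_i\rangle|\le2\sigma$. The component of $\mathbf h$ orthogonal to $\mathbf v$ thus has norm at most $2\sigma\sqrt k=\frac1{16k}$. Together these imply $\langle\mathbf h,\mathbf v\rangle\ge1-\frac1{16k}$, and so $|\mathbf h-\mathbf v|\le\frac1{8k}$. For every $\xi\in D\subseteq E$, we conclude that

$$\langle\mathbf v,\xi\rangle\le\langle\mathbf h,\xi\rangle+\frac1{8k}\le|\mathbf y|+\frac1{8k}\le\rho+\eta+\frac1{8k}\le\frac1{2k}.$$

This is the required cut. □
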